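# Weak coercivity and continua of solutions for vector equilibrium problems given by a sum of two functions

Claude

*Autonomous unpublished manuscript*

**Abstract** We study the weak vector equilibrium problem for $f=g+h$ in a Hausdorff topological vector space, where $g$ is essentially quasimonotone and $g,h$ satisfy the convexity and semicontinuity assumptions of Kassay and Miholca. Their existence theorem is improved in two ways. First, its coercivity condition is weakened. For $K$-monotone $g$, the boundary requirement $f(x,a)\in-K$ can be replaced by $f(x,a)\notin\operatorname{int}K$ with a fixed core point $a$, and no larger set of values is admissible. Second, under the original coercivity condition there is a compact connected set of solutions with a domination property. For $K$-monotone $g$, this set contains a solution of every linear scalarization. Applications to reflexive Banach spaces are given.

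**Keywords** Vector equilibrium problem · Essentially quasimonotone bifunction · Coercivity condition · Domination property · Continuation principle

## 1 Introduction

Let $A$ be a nonempty convex subset of a real Hausdorff topological vector space $X$. Let $Y$ be a real topological vector space ordered by a convex cone $K\ne Y$ with $0\in K$ and $\operatorname{int}K\neq\emptyset$. For $f:A\times A\to Y$, the *weak vector equilibrium problem* asks for a point $x\in A$ such that

$$\text{(VEP)}\qquad f(x,y)\notin-\operatorname{int}K\quad\text{for all }y\in A.$$

Weak efficiency for a function $F:A\to Y$ is the case $f(x,y)=F(y)-F(x)$. Vector variational inequalities are the case $f(x,y)=T(x)(y-x)$.

Blum and Oettli [2] treated scalar problems with $f=g+h$, where $g$ is monotone and $h$ is upper semicontinuous in its first argument. Kazmi [14] gave a vector version. Kassay and Miholca [12, Theorem 1] covered both results by a theorem in which $g$ is only $K$-essentially quasimonotone. Writing $\partial C:=C\setminus\operatorname{core}_AC$ (see Sect. 2), their coercivity condition is

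**(BO)** there is a nonempty compact convex set $C\subset A$ such that each $x\in\partial C$ admits $b\in\operatorname{core}_AC$ with $f(x,b)\in-K$.

Later work dealt with set-valued data [13], trifunctions and weaker semicontinuity [17,18], and pairs of bifunctions [11]. The coercivity conditions in [11,17,18] are variants of (BO) or of the following condition, which goes back to [4,9] (see also [1]):

**(F)** there are a compact set $D\subset A$ and a compact convex set $B\subset A$ such that each $x\in A\setminus D$ admits $y\in B$ with $f(x,y)\in-\operatorname{int}K$.

For $K=\mathbb R^m_+$, both conditions prescribe the sign of *all* components of $f$, whereas (VEP) concerns the sign of *one* component. One may instead require coercivity of a single scalarization, fixed in advance [7,16]. The obvious attempt to go further meets an obstacle: by [12, Remark 1 and Example 2], the lemma through which (BO) is used becomes false when "$\in-K$" is replaced by "$\notin\operatorname{int}K$".

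Our first aim is to show that the existence theorem nevertheless admits such a weakening. Under the remaining assumptions of [12], and for $K$-monotone $g$, it suffices that for some compact convex $C\subset A$ and some $a\in\operatorname{core}_AC$,

$$f(x,a)\notin\operatorname{int}K\quad\text{for all }x\in\partial C.\tag{1}$$

Thus one nonpositive component is enough, and it may change arbitrarily with $x$. The point $a$ may also move continuously in a polytope of the core, but a discontinuous choice is not allowed in general. For essentially quasimonotone $g$, the sign is tested by a functional for which $g$ is essentially quasimonotone at $x$. These facts follow from Theorem 1, which also gives existence under (BO) and under (F). The improvement over [11,13,17,18] concerns coercivity; we do not cover their more general classes of mappings.

Our second aim is to strengthen the conclusion when (BO) does hold. Theorem 2 gives one compact connected set of solutions with a domination property. For $K$-monotone $g$, it follows that there is either an ideal solution or a nondegenerate continuum of solutions.

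For vector optimization, existence from one compact section and the domination property are classical [3,20]. Condition (1) is also akin to the inwardness conditions of set-valued fixed point theory [6]. To the best of our knowledge, Theorems 1 and 2 are new for equilibrium problems.

Section 2 collects the tools. Section 3 contains the main theorems and shows that their restrictions are needed. Section 4 treats reflexive Banach spaces.

## 2 Preliminaries

The assumptions on $X,Y,A,K$ made above hold throughout. In particular, comparisons with [12] refer to Hausdorff $X$. We write $u\le_Kv$ for $v-u\in K$. A *polytope* is the convex hull of a nonempty finite set; it carries its Euclidean topology.

A function $F:A\to Y$ is *$K$-convex* if $F((1-t)x+ty)\le_K(1-t)F(x)+tF(y)$ for $x,y\in A$ and $t\in[0,1]$. A function $F$ is *$K$-upper semicontinuous* at $x$ if, for every $k\in\operatorname{int}K$, one has $F(u)\in F(x)+k-\operatorname{int}K$ for all $u$ near $x$ (see [20,21]). It is *$K$-concave*, respectively *$K$-lower semicontinuous*, if $-F$ has the corresponding property above. Sums of $K$-upper semicontinuous functions are $K$-upper semicontinuous, and for such functions the sets $\{x:F(x)\in v-\operatorname{int}K\}$ are open.

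Fix $e\in\operatorname{int}K$. The elements of the convex set

$$\Delta:=\{\eta\in Y^*:\ \eta\ge0\text{ on }K,\ \eta(e)=1\}$$

will be called *weights*. We give $\Delta$ the weak* topology and write $\eta f(x,y)$ for $\eta(f(x,y))$.

**Lemma 1** *A nonempty convex set $M\subset Y$ is disjoint from $\operatorname{int}K$ if and only if some weight is nonpositive on $M$. Moreover, $v\in\operatorname{int}K$ if and only if $\eta(v)>0$ for all $\eta\in\Delta$, and $v\in\operatorname{cl}K$ if and only if $\eta(v)\ge0$ for all $\eta\in\Delta$.*

*Proof* Weights are positive on $\operatorname{int}K$, since $v\in\operatorname{int}K$ implies $v-\varepsilon e\in K$ for some $\varepsilon>0$. If $M$ misses the open convex set $\operatorname{int}K$, there is $\eta\in Y^*$ with $\eta(m)<\eta(k)$ for $m\in M$ and $k\in\operatorname{int}K$. Scaling $k$ shows that $\eta\le0$ on $M$ and $\eta\ge0$ on $\operatorname{int}K$, hence on $K$. As $\eta\neq0$, we have $\eta(e)>0$ and may normalize. The second assertion is the case $M=\{v\}$. The third follows by considering $v+\varepsilon e$. ∎

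In particular $\Delta\ne\emptyset$, because $0\notin\operatorname{int}K$.

For a convex set $C\subset A$, the set $\operatorname{core}_AC$ consists of those $x\in C$ such that, for every $y\in A$, one has $x+t(y-x)\in C$ for all small $t>0$. Thus $\operatorname{core}_AA=A$ and $\partial A=\emptyset$.

**Lemma 2** *Let $C\subset A$ be convex.*

*(i) If $x\in\operatorname{core}_AC$, $c\in C$ and $0\le s<1$, then $(1-s)x+sc\in\operatorname{core}_AC$.*

*(ii) For every polytope $P\subset A$, the set $P\cap\operatorname{core}_AC$ is open in $P$.*

*Proof* (i) Put $z=(1-s)x+sc$. For $y\in A$, $t\in(0,1)$ and $\mu=t+(1-t)(1-s)\ge1-s$, we have

$$z+t(y-z)=\mu\Big(x+\frac t\mu(y-x)\Big)+(1-\mu)c.$$

This point lies in $C$ for small $t$.

(ii) Let $x\in P\cap\operatorname{core}_AC$. Considering the vertices of $P$, we find $\varepsilon\in(0,1/2]$ with $x+2\varepsilon(P-x)\subset C$. By (i), $x+\varepsilon(P-x)\subset\operatorname{core}_AC$. This set is a neighborhood of $x$ in $P$, because $P$ is defined in its affine hull by finitely many linear inequalities. ∎

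The next lemma is a form of the continuation principle of Leray and Schauder [19] and Browder [5]. We use the fact that a component of a compact Hausdorff space is the intersection of the clopen sets containing it [8, Theorem 6.1.23]. By compactness, a component that misses a closed set is therefore contained in a clopen set that misses it.

**Lemma 3** *Let $P$ be a polytope and $G$ an open subset of $P$. Let $\alpha:P\to P$ be continuous with all its fixed points in $G$, and let $\gamma:G\to P$ be continuous without fixed points. Then*

$$Z:=\{x\in G:\ x\in[\alpha(x),\gamma(x)]\}$$

*has a noncompact component containing a fixed point of $\alpha$.*

*Proof* The set $Z$ is closed in $G$, hence locally compact. It contains the fixed point set of $\alpha$, which is nonempty and compact. Suppose that every component $Z_0$ meeting this set is compact. Take a compact neighborhood $R$ of $Z_0$ in $Z$. Some clopen subset of $R$ contains $Z_0$ and misses the boundary of $R$ in $Z$; it is compact and open in $Z$. A finite union $Z_1$ of such sets contains all fixed points of $\alpha$.

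Choose $V$ open in $P$ with $V\cap Z=Z_1$ and $\operatorname{cl}V\subset G$. Choose a continuous $\theta:P\to[0,1]$ equal to $1$ on $Z_1$ and to $0$ outside $V$. The map equal to $(1-\theta)\alpha+\theta\gamma$ on $G$ and to $\alpha$ elsewhere is continuous, so it has a fixed point $x$ by Brouwer's theorem. If $x\notin V$, then $x=\alpha(x)$, and so $x\in Z_1\subset V$, which is absurd. Hence $x\in V\cap Z=Z_1$. Then $x=\gamma(x)$, a contradiction. ∎

We turn to monotonicity. Recall that $g:A\times A\to Y$ is *$K$-monotone* if $g(x,y)+g(y,x)\in-K$ for all $x,y\in A$. For $x\in A$, put

$$M(x):=\Big\{\sum_{i=1}^n\lambda_ig(x_i,x):\ n\ge1,\ x_i\in A,\ \lambda_i\ge0,\ \sum_i\lambda_i=1,\ \sum_i\lambda_ix_i=x\Big\}.$$

**Definition 1** ([12, Definition 5]) The bifunction $g$ is *$K$-essentially quasimonotone* if $M(x)\cap\operatorname{int}K=\emptyset$ for every $x\in A$.

**Definition 2** The set of *admissible weights* at $x\in A$ is

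$$W(x):=\{\eta\in\Delta:\ \eta\le0\text{ on }M(x)\}.$$

**Proposition 1** *The bifunction $g$ is $K$-essentially quasimonotone if and only if $W(x)\ne\emptyset$ for every $x\in A$. One has $W\equiv\Delta$ in each of the following cases:*

*(i) $g$ is $K$-monotone and $K$-convex in the second argument;*

*(ii) $g$ is $K$-concave in the first argument and $g(x,x)\in-K$ for all $x\in A$.*

*Proof* A convex combination of two representations of $x$ is again a representation of $x$. Hence $M(x)$ is convex, and the first assertion follows from Lemma 1. As observed in [12], in case (i)

$$\sum_i\lambda_ig(x_i,x)\le_K\sum_{i,j}\lambda_i\lambda_jg(x_i,x_j)\le_K0,$$

while in case (ii) $\sum_i\lambda_ig(x_i,x)\le_Kg(x,x)\le_K0$. So $M(x)\subset-K$ in both cases. ∎

## 3 Main results

From now on $f=g+h$, where $g,h:A\times A\to Y$ satisfy the following assumptions.

**(A1)** $g$ is $K$-essentially quasimonotone. For all $x,y\in A$, the function $g(x,\cdot)$ is $K$-convex and is $K$-lower semicontinuous on each compact subset of $A$; $g(x,x)\in K\cap(-K)$; and $t\mapsto g(x+t(y-x),y)$, $t\in[0,1]$, is $K$-upper semicontinuous at $0$.

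**(A2)** For all $x,y\in A$, the function $h(x,\cdot)$ is $K$-convex, $h(\cdot,y)$ is $K$-upper semicontinuous on each compact subset of $A$, and $h(x,x)=0$.

These are assumptions (i) and (ii) of [12, Theorem 1], with semicontinuity required only of restrictions to compact sets. Following [2,12], we use the auxiliary bifunction

$$d(x,y):=h(x,y)-g(y,x).$$

Each $d(\cdot,y)$ is $K$-upper semicontinuous on compact sets. We call $x\in C$ a *dual solution on $C$* if $d(x,y)\notin-\operatorname{int}K$ for all $y\in C$.

We need three lemmas. The first two rework Lemmas 4 and 5 of [12].

**Lemma 4** *Let $x,y\in A$, $\varepsilon>0$ and $x_t=x+t(y-x)$. For all small $t>0$,*

$$t^{-1}d(x,x_t)\in f(x,y)+\varepsilon e-\operatorname{int}K.$$

*Proof* Convexity and the diagonal conditions give $h(x,x_t)\le_Kth(x,y)$ and $(1-t)g(x_t,x)+tg(x_t,y)\in K$. Using also the last part of (A1), we obtain for small $t>0$

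$$t^{-1}d(x,x_t)\le_Kh(x,y)+\frac{g(x_t,y)}{1-t}\le_Kh(x,y)+\frac{g(x,y)+\frac\varepsilon2e}{1-t}.$$

The right-hand side tends to $f(x,y)+\frac\varepsilon2e$, which belongs to the open set $f(x,y)+\varepsilon e-\operatorname{int}K$. ∎

**Lemma 5** *Let $C\subset A$ be convex and $x\in C$. Suppose that $f(x,b)\in-K$ for some $b\in\operatorname{core}_AC$; this holds with $b=x$ when $x\in\operatorname{core}_AC$.*

*(i) If $x$ is a dual solution on $C$, then $x$ solves (VEP).*

*(ii) If $\eta\in\Delta$ and $\eta d(x,\cdot)\ge0$ on $C$, then $\eta f(x,\cdot)\ge0$ on $A$.*

*Proof* By Lemma 4, every $z\in C$ satisfies $f(x,z)\notin-\operatorname{int}K$ in case (i), and $\eta f(x,z)\ge0$ in case (ii). Given $y\in A$, choose $t\in(0,1]$ with $z=b+t(y-b)\in C$. By convexity $f(x,z)\le_Ktf(x,y)$, and both assertions follow. ∎

**Definition 3** For $x,a\in A$ and $\eta\in\Delta$, let

$$\sigma_\eta(x,a):=\inf_{0<t\le1}t^{-1}\eta d\big(x,x+t(a-x)\big).$$

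We say that $x$ *dominates* $a$ if either $x=a$ or $\sigma_\eta(x,a)>0$ for all $\eta\in W(x)$. The set of points dominating $a$ is denoted by $L(a)$.

Lemma 4 gives $\sigma_\eta(x,a)\le\eta f(x,a)$, and $t=1$ gives $\sigma_\eta(x,a)\le\eta d(x,a)$. Therefore

$$x\in L(a)\setminus\{a\}\ \Longrightarrow\ \eta f(x,a)>0\ \text{ and }\ \eta d(x,a)>0\quad\text{for all }\eta\in W(x).\tag{2}$$

For instance, if $g=0$ and $h(x,y)=F(y)-F(x)$, then a point $x\ne a$ dominating $a$ satisfies $F(x)\in F(a)-\operatorname{int}K$.

The third lemma is the main observation. It lets us add one arbitrary point to the usual KKM argument.

**Lemma 6** *Let $x,a,y_1,\dots,y_n\in A$.*

*(i) If some $\eta\in W(x)$ satisfies $\eta d(x,y_i)<0$ for all $i$, then $x\notin\operatorname{co}\{y_1,\dots,y_n\}$. This applies in particular when $d(x,y_i)\in-\operatorname{int}K$ for all $i$.*

*(ii) If $d(x,y_i)\in-\operatorname{int}K$ for all $i$ and $x\in\operatorname{co}\{a,y_1,\dots,y_n\}$, then $x\in L(a)$.*

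*Proof* For $\eta\in W(x)$ and finitely many $z_j\in A$, $\mu_j\ge0$, we have

$$\sum_j\mu_j(z_j-x)=0\ \Longrightarrow\ \sum_j\mu_j\,\eta d(x,z_j)\ge0.\tag{3}$$

Indeed, we may assume $\sum_j\mu_j=1$. Then $\sum_j\mu_j\eta h(x,z_j)\ge\eta h(x,x)=0$ by convexity, and $\sum_j\mu_j\eta g(z_j,x)\le0$ by Definition 2. Assertion (i) follows from (3) and $W(x)\ne\emptyset$.

For (ii), assume $x\neq a$ and write $x=\lambda_0a+\sum_{i\ge1}\lambda_iy_i$ as a convex combination. Then $\lambda_0<1$, and $\lambda_0>0$ by (i). For $0<t\le1$ and $a_t=x+t(a-x)$,

$$\frac{\lambda_0}t(a_t-x)+\sum_{i\ge1}\lambda_i(y_i-x)=0.$$

Hence (3) gives, for every $\eta\in W(x)$,

$$t^{-1}\eta d(x,a_t)\ge-\frac1{\lambda_0}\sum_{i\ge1}\lambda_i\,\eta d(x,y_i).$$

The right-hand side is positive and independent of $t$. Thus $\sigma_\eta(x,a)>0$. ∎

**Definition 4** Let $C\subset A$ be convex. An *anchor* for $C$ is a map $\alpha$ from $A$ into a polytope $\Pi\subset\operatorname{core}_AC$ that is continuous on every polytope of $A$. We denote by $\Gamma(\alpha,C)$ the union of all connected subsets of

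$$\{x\in C:\ x\in L(\alpha(x))\}$$

that lie in some polytope of $A$ and contain a fixed point of $\alpha$.

The set $\Gamma(\alpha,C)$ contains all fixed points of $\alpha$, so it is nonempty. The main example is a constant anchor $a\in\operatorname{core}_AC$. Then $\Gamma(a,C)$ consists of the points joined to $a$, within a polytope, by a connected subset of $C\cap L(a)$.

Our main result says that compactness and coercivity are needed only along this set.

**Theorem 1** *Assume (A1) and (A2). Let $C\subset A$ be convex, let $\alpha$ be an anchor for $C$, and put $\Gamma=\Gamma(\alpha,C)$. Suppose that*

*(C1) $\operatorname{cl}\Gamma$ is a compact subset of $C$;*

*(C2) each $x\in\partial C\cap\operatorname{cl}(\Gamma\cap\partial C)$ admits $b\in\operatorname{core}_AC$ with $f(x,b)\in-K$.*

*Then there exists $\bar x\in\operatorname{cl}\Gamma$ that is a dual solution on $C$ and satisfies*

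$$g(\bar x,y)+h(\bar x,y)\notin-\operatorname{int}K\quad\text{for all }y\in A.$$

*Proof* Put $D=\operatorname{cl}\Gamma$ and $N=\operatorname{cl}(\Gamma\cap\partial C)$, and suppose that the conclusion fails.

*Step 1: a cover of $D$.* For $y\in A$ define

$$U(y):=\begin{cases}\{x\in A:\ d(x,y)\in-\operatorname{int}K\},&y\in C,\\ \{x\in A\setminus N:\ d(x,y)\in-\operatorname{int}K\},&y\notin C.\end{cases}$$

Each $U(y)$ meets every compact subset of $A$ in a relatively open set.

These sets cover $D$. Indeed, let $x\in D$. If $x$ is not a dual solution on $C$, then $x\in U(y)$ for some $y\in C$. If it is one, then by our supposition it does not solve (VEP). Lemma 5(i) and (C2) then give $x\notin N$. Lemma 5(i), with $A$ in place of $C$, shows that $x$ is not a dual solution on $A$. So again $x\in U(y)$ for some $y$.

*Step 2: reduction to a polytope.* Choose $y_1,\dots,y_n$ with $D\subset\bigcup_iU(y_i)$. With $\Pi$ as in Definition 4, let

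$$P=\operatorname{co}(\Pi\cup\{y_1,\dots,y_n\}),\qquad O=P\cap\bigcup_iU(y_i).$$

The set $O$ is open in $P$. Take a continuous partition of unity $(\beta_i)$ on the metrizable space $O$, with $\beta_i=0$ outside $U(y_i)$, and define $\gamma(x)=\sum_i\beta_i(x)y_i$. Lemma 6, applied to those $y_i$ with $\beta_i(x)>0$, shows that for every $x\in O$

$$\gamma(x)\ne x,\qquad\text{and}\qquad x\in[\alpha(x),\gamma(x)]\ \Longrightarrow\ x\in L(\alpha(x)).\tag{4}$$

*Step 3: continuation.* The set $G=O\cap\operatorname{core}_AC$ is open in $P$ by Lemma 2(ii). It contains the fixed points of $\alpha$, since they belong to $\Gamma\cap\Pi$. By Lemma 3, the set $Z=\{x\in G:x\in[\alpha(x),\gamma(x)]\}$ has a noncompact component $Z_0$ containing a fixed point of $\alpha$. By (4), $Z_0\subset\Gamma$.

Since $P$ is compact, there is $x^*\in\operatorname{cl}Z_0\setminus Z_0$. We have $x^*\in D\cap P\subset O$, and $x^*\in C$ by (C1). By continuity, $x^*\in[\alpha(x^*),\gamma(x^*)]$. The set $Z_0\cup\{x^*\}$ is connected, so (4) yields $x^*\in\Gamma$. The maximality of $Z_0$ yields $x^*\notin G$. Consequently

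$$x^*\in\Gamma\cap\partial C\subset N.$$

By the definition of $U(y)$, it follows that $\beta_i(x^*)=0$ whenever $y_i\notin C$. Thus $\gamma(x^*)\in C$. Since $x^*\neq\gamma(x^*)$, we have $x^*=(1-s)\alpha(x^*)+s\gamma(x^*)$ with $0\le s<1$. Lemma 2(i) gives $x^*\in\operatorname{core}_AC$, contradicting $x^*\in\partial C$. ∎

The theorem of Kassay and Miholca is a particular case.

**Corollary 1** ([12, Theorem 1]) *Under (A1), (A2) and (BO), problem (VEP) has a solution in $C$.*

*Proof* Condition (BO) implies $\operatorname{core}_AC\ne\emptyset$. Every constant anchor satisfies (C1) and (C2). ∎

We now obtain the weak coercivity conditions announced in the introduction. In the second one, the compact set need not be convex or have a nonempty core.

**Corollary 2** *Assume (A1) and (A2).*

*(i) Let $C\subset A$ be compact and convex, with an anchor $\alpha$. Suppose that each $x\in\partial C$ admits $\eta\in W(x)$ with $\eta f(x,\alpha(x))\le0$ or $\eta d(x,\alpha(x))\le0$. Then (VEP) has a solution in $C$.*

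*(ii) Let $D\subset A$ be compact and $a\in D$. Suppose that each $x\in A\setminus D$ admits $\eta\in W(x)$ with $\eta f(x,a)\le0$. Then (VEP) has a solution in $D$.*

*If $g$ is $K$-monotone, or $K$-concave in the first argument, it suffices that $f(x,\alpha(x))\notin\operatorname{int}K$ on $\partial C$ in (i), and that $f(x,a)\notin\operatorname{int}K$ on $A\setminus D$ in (ii).*

*Proof* In case (i), $x\ne\alpha(x)$ on $\partial C$, so (2) gives $\Gamma(\alpha,C)\cap\partial C=\emptyset$. In case (ii), take $C=A$. Then $\partial C=\emptyset$, and (2) gives $\Gamma(a,A)\subset D$. Theorem 1 applies in both cases. The last assertion follows from Proposition 1 and Lemma 1. ∎

Condition (F), too, has to be checked only along the closure of $\Gamma$.

**Corollary 3** *Assume (A1) and (A2). Let $a\in A$, let $D\subset A$ be compact, and let $B\subset A$ be compact and convex. Suppose that each $x\in(A\cap\operatorname{cl}\Gamma(a,A))\setminus D$ admits $y\in B$ with $f(x,y)\in-\operatorname{int}K$. Then (VEP) has a solution in $D$.*

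*Proof* For a finite set $E\subset A$, the set $A_E=\operatorname{co}(B\cup E\cup\{a\})$ is compact. Restricting the problem to $A_E$ can only enlarge the sets $W(x)$, so it can only shrink $L(a)$ and $\Gamma$. Apply Theorem 1 with $A_E$ in place of both $A$ and $C$. We obtain a point $x_E\in A\cap\operatorname{cl}\Gamma(a,A)$ that solves the restricted problem and is a dual solution on $A_E$. As $B\subset A_E$, the hypothesis forces $x_E\in D$.

Thus the compact sets $\{x\in D:d(x,y)\notin-\operatorname{int}K\}$, $y\in A$, have the finite intersection property. A common point solves (VEP) by Lemma 5(i). ∎

The next result determines exactly which sets of boundary values guarantee existence.

**Proposition 2** *Let $\emptyset\neq V\subset Y$. Consider all problems satisfying (A1) and (A2) with $K$-monotone $g$, together with a nonempty compact convex set $C\subset A$.*

*(i) The condition "$f(x,\alpha(x))\in V$ on $\partial C$ for some anchor $\alpha$" implies solvability for all these problems if and only if $V\cap\operatorname{int}K=\emptyset$.*

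*(ii) The condition "each $x\in\partial C$ admits $b\in\operatorname{core}_AC$ with $f(x,b)\in V$" implies solvability for all these problems if and only if $\operatorname{co}V\cap\operatorname{int}K=\emptyset$.*

*Proof* Sufficiency in (i) is Corollary 2. In (ii), Lemma 1 gives a weight $\eta$ that is nonpositive on $V$. Corollary 1 applies to the scalar bifunctions $\eta g$ and $\eta h$, and a solution of the scalar problem solves (VEP).

For necessity, let $k=\sum_{i=1}^n\lambda_iv_i\in\operatorname{int}K$ be a convex combination of points of $V$. Put

$$T=\Big\{u\in\mathbb R^n:\ \sum_iu_i=0,\ u_i\le1\text{ for all }i\Big\},\qquad A=[0,\infty)\times T,\qquad C=[0,1]\times T.$$

Then $T$ is a polytope and $\partial C=\{1\}\times T$. Let $F(r,u)=-rk+\sum_iu_iv_i$, $g=0$ and $h(x,y)=F(y)-F(x)$. There is no solution, because $f(x,x+(1,0))=-k$ for all $x\in A$.

Given $x=(1,u)\in\partial C$, choose $i$ with $u_i\le0$. Let $b=(0,u+e_i-\lambda)$, where $e_i$ is the $i$th unit vector and $\lambda=(\lambda_1,\dots,\lambda_n)$. Then $b\in\{0\}\times T\subset\operatorname{core}_AC$ and $f(x,b)=v_i\in V$. This proves necessity in (ii). If $V$ meets $\operatorname{int}K$, we may take $n=1$. Then $b=(0,0)$ is a constant anchor, which proves necessity in (i). ∎

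**Remark 1** Take $K=\mathbb R^2_+$ and $V=\mathbb R^2\setminus\operatorname{int}K$. The construction shows that continuity of the anchor cannot be omitted from Corollary 2(i), even for linear vector optimization.

For essentially quasimonotone $g$, the restriction to admissible weights cannot be omitted either.

**Example 1** Let $X=A=\ell^2$ with the weak topology, $K=\mathbb R^2_+$ and $h=0$. Using a variant of Kakutani's fixed point free shift, define

$$\Phi(x)=(0,\,1-\|x\|,\,x_1,\,x_2,\dots),\qquad g(x,y)=\big(y_1-x_1,\ \langle x-\Phi(x),y-x\rangle\big).$$

Every vector of $M(x)$ has first component $0$, so $g$ is $K$-essentially quasimonotone. The rest of (A1) is clear. If $\|x\|=1$, then $\|\Phi(x)\|=1$, so the second component of $f(x,0)$ is nonpositive. Hence (1) holds for the unit ball and $a=0$.

If $x$ were a solution, Lemma 1 would give $s\in[0,1]$ with $se_1+(1-s)(x-\Phi(x))=0$. Necessarily $s<1$, so $x_2=1-\|x\|$ and $x_{n+2}=x_n$ for all $n\ge1$. The latter relations force $x=0$, which contradicts the former.

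We now return to (BO) and strengthen the conclusion of Corollary 1. The proof combines Lemma 6 with Browder's partition of unity method [6] and the gluing argument used by Kinoshita [15] for essential components of fixed point sets.

**Theorem 2** *Assume (A1), (A2) and (BO). There is a nonempty compact connected set $S_0\subset C$ of solutions of (VEP) with the following properties:*

*(i) $S_0\cap\operatorname{cl}L(b)\ne\emptyset$ for every $b\in C$;*

*(ii) for every continuous $\omega:C\to\Delta$ with $\omega(x)\in W(x)$ on $C$, there is $x\in S_0$ such that $\omega(x)f(x,y)\ge0$ for all $y\in A$.*

*Proof* Let $S$ be the set of dual solutions on $C$. It is compact, it is nonempty by Theorem 1, and its points solve (VEP) by Lemma 5(i). For $b$ and $\omega$ as in the statement, call the sets

$$T_b=\operatorname{cl}(C\cap L(b)),\qquad T_\omega=\{x\in C:\ \omega(x)d(x,y)\ge0\text{ for all }y\in C\}$$

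*targets*. Given $\varepsilon>0$, we have $\omega(x')d(x',y)\le\omega(x')d(x,y)+\varepsilon$ for $x'\in C$ near $x$. Hence $x\mapsto\omega(x)d(x,y)$ is upper semicontinuous on $C$, and all targets are closed. By Lemma 5(ii), it suffices to find a component of $S$ meeting every target.

Suppose there is none. Then each component lies in a clopen subset of $S$ that misses some target. Passing to a finite subcover and taking differences, we partition $S$ into compact sets $S_1,\dots,S_m$, where $S_j$ misses a target $T_j$. Choose pairwise disjoint sets $V_j\supset S_j$, open in $C$, with $V_j\cap T_j=\emptyset$.

Consider the following open subsets of $C$, each labelled by a point of $C$:

(a) the set $\{x\in C:d(x,y)\in-\operatorname{int}K\}$ with label $y$, for each $y\in C$;

(b) the set $V_j$ with label $b$, if $T_j$ was chosen as $T_b$;

(c) the set $\{x\in V_j:\omega(x)d(x,y)<0\}$ with label $y$, for each $y\in C$, if $T_j$ was chosen as $T_\omega$.

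The sets (a) cover $C\setminus S$, and the others cover $S$. Take a finite subcover, with labels $z_i$, and a subordinate partition of unity $(\beta_i)$. By Brouwer's theorem, the map $x\mapsto\sum_i\beta_i(x)z_i$ has a fixed point $x$ in the convex hull of the labels. This point is a convex combination of labels of sets containing it. It belongs to at most one $V_j$, so there are three cases.

If $x$ belongs to no $V_j$, all these labels are of type (a). This contradicts Lemma 6(i).

If $x\in V_j$ and $T_j$ was chosen as $T_b$, the only possible label not of type (a) is $b$. Then $x\in L(b)$, either because $x=b$ or by Lemma 6(ii). This contradicts $V_j\cap T_j=\emptyset$.

If $x\in V_j$ and $T_j$ was chosen as $T_\omega$, each of these labels $z$ satisfies $\omega(x)d(x,z)<0$. As $\omega(x)\in W(x)$, this again contradicts Lemma 6(i). ∎

Connectedness of solution sets has been studied for monotone problems; see, e.g., [10]. In the next corollary, $h$ and $f$ need not be monotone.

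**Corollary 4** *Assume (A1), (A2) and (BO), and let $g$ be $K$-monotone. The set $S_0$ of Theorem 2 has the following properties:*

*(i) for every $\eta\in\Delta$, some $x\in S_0$ satisfies $\eta f(x,y)\ge0$ for all $y\in A$;*

*(ii) for every $b\in A$, some $x\in S_0$ satisfies $h(x,b)-g(b,x)\in\operatorname{cl}K$;*

*(iii) either $S_0$ has at least continuum many points, or it consists of one ideal solution, that is, a point $x$ with $f(x,y)\in\operatorname{cl}K$ for all $y\in A$.*

*Proof* Since $W\equiv\Delta$, assertion (i) is Theorem 2(ii) for constant $\omega$.

Suppose (ii) fails for some $b$. By Lemma 1 and compactness, $S_0$ is covered by finitely many relatively open sets $\{x\in C:\eta_id(x,b)<0\}$ with $\eta_i\in\Delta$. Add the set $C\setminus S_0$ with an arbitrary weight. Combining these weights by a partition of unity, we get a continuous $\omega:C\to\Delta$ with $\omega(x)d(x,b)<0$ on $S_0$. Monotonicity gives $f(x,b)\le_Kd(x,b)$, so this contradicts Theorem 2(ii).

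If $S_0$ is a single point, that point is ideal by (i) and Lemma 1. Otherwise Urysohn's lemma and connectedness give a map of $S_0$ onto $[0,1]$. ∎

Here (BO) cannot be replaced by the assumptions of Theorem 1.

**Example 2** Let $A=\mathbb R$, $K=\mathbb R^2_+$, $g=0$ and $h(x,y)=(x^2(x-y),\,x-y)$. Then $\Gamma(-1,A)=[-1,0)$, so Theorem 1 applies with $C=A$. The only solution is $0$. It is not ideal, since $f(0,1)=(0,-1)$.

## 4 The case of reflexive Banach spaces

In this section $X$ is a reflexive Banach space with its weak topology, and $A$ is closed and convex. For $a\in A$ and $\rho>0$, put $\Sigma(a,\rho)=\{x\in A:\|x-a\|=\rho\}$. We consider the following weak forms of conditions (C) and (H) of [12].

**(Cw)** There is $\rho>0$ such that each $x\in\Sigma(a,\rho)$ admits $\eta\in W(x)$ with $\eta f(x,a)\le0$.

**(Hw)** For every $t>0$ there is $\rho\ge1$ such that each $x\in\Sigma(a,\rho)$ admits $\eta\in W(x)$ with $\eta h(x,a)\le-t\rho$.

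**Theorem 3** *Assume (A1) and (A2) for the weak topology. If (Cw) or (Hw) holds for some $a\in A$, then (VEP) has a solution.*

*Proof* The set $C_\rho=\{x\in A:\|x-a\|\le\rho\}$ is convex and weakly compact. Moreover, $a\in\operatorname{core}_AC_\rho$ and $\partial C_\rho\subset\Sigma(a,\rho)$. Under (Cw), Corollary 2(i) applies directly.

Assume (Hw). The sets $\{z\in C_1:g(a,z)+ne\in\operatorname{int}K\}$, $n\in\mathbb N$, form an increasing, relatively open cover of $C_1$. Hence there is $m>0$ such that $\eta g(a,z)\ge-m$ for all $z\in C_1$ and $\eta\in\Delta$. If $\rho\ge1$ and $x\in\Sigma(a,\rho)$, convexity and $\eta g(a,a)=0$ give

$$-m\le\eta g\big(a,a+\rho^{-1}(x-a)\big)\le\rho^{-1}\eta g(a,x).$$

Thus $\eta d(x,a)\le\eta h(x,a)+m\rho$. Choose $\rho$ from (Hw) with $t=m$. Then each $x\in\partial C_\rho$ admits $\eta\in W(x)$ with $\eta d(x,a)\le0$, and Corollary 2(i) applies again. ∎

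**Remark 2** Theorem 3 contains [12, Theorem 2]. There $g$ is assumed $K$-concave and weakly $K$-upper semicontinuous in the first argument, and (A1), (A2) follow from the hypotheses. Condition (H) of [12] requires some $u\in-\operatorname{int}K$ such that, for every $t>0$, one has $h(x,a)\le_Kt\|x-a\|u$ when $\|x-a\|$ is large. Since $u\le_K-ce$ for some $c>0$, this gives the inequality in (Hw) for all weights and all large radii.

For pseudomonotone problems, the weak condition is also necessary.

**Corollary 5** *Assume (A1) and (A2) for the weak topology, and let $g$ be $K$-monotone. Suppose that $f(x,y)\notin-\operatorname{int}K$ implies $f(y,x)\notin\operatorname{int}K$, as is the case when $h$ is also $K$-monotone. Then (VEP) is solvable if and only if there are $a\in A$ and $\rho>0$ with $f(x,a)\notin\operatorname{int}K$ for all $x\in\Sigma(a,\rho)$.*

*Proof* Since $W\equiv\Delta$, the stated condition is (Cw), so it is sufficient. Conversely, if $a$ is a solution, then $f(x,a)\notin\operatorname{int}K$ for all $x\in A$. ∎

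We end with a class of problems covered by Theorem 3 for which (BO) and (F) fail.

**Example 3** Let $X=A$ be a Hilbert space, $u$ a unit vector, $K=\mathbb R^2_+$ and $e=(1,1)$. Write $s(x)=\langle x,u\rangle$ and $Qx=x-s(x)u$. Let $N_1,N_2:X\to X$ be weak-to-norm continuous on bounded sets, and suppose that for some $m>0$ and all $x$

$$\|N_ix\|\le m,\qquad\langle N_1x,u\rangle\ge1,\qquad\langle N_2x,u\rangle\le-1.$$

Define

$$g(x,y)=\langle Qx,y-x\rangle\,e,\qquad h(x,y)=\big(\langle N_1x,y-x\rangle,\ \langle N_2x,y-x\rangle\big).$$

Then (A1) and (A2) hold, and $g$ is $K$-monotone. Using the first component of $f=(f_1,f_2)$ when $s(x)\ge0$ and the second otherwise, we obtain

$$\min_if_i(x,0)\le-\|Qx\|^2+m\|Qx\|-|s(x)|.$$

The right-hand side tends to $-\infty$ as $\|x\|\to\infty$. So (Cw) holds, and (VEP) is solvable.

On the other hand, $f_1(x,x-u)\le-1$ for every $x$, so the scalar problem for $f_1$ has no solution. Each of (BO) and (F) passes from $f$ to $f_1$. By the scalar cases of Corollaries 1 and 3, neither can hold, whatever compact sets are chosen.

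The dependence of the weight on the point in (Cw) can also be essential. Take

$$N_1x=(3-\arctan s(x))u,\qquad N_2x=(-3-\arctan s(x))u.$$

For every $\eta\in\Delta$, $a\in X$ and $\rho>0$,

$$\eta f(a+\rho u,a)+\eta f(a-\rho u,a)=\rho\big(\arctan(s(a)+\rho)-\arctan(s(a)-\rho)\big)>0.$$

Hence no fixed scalarization $\eta f(\cdot,a)$ is nonpositive on a sphere $\Sigma(a,\rho)$.

## References

1. Bianchi, M., Hadjisavvas, N., Schaible, S.: Vector equilibrium problems with generalized monotone bifunctions. J. Optim. Theory Appl. **92**, 527–542 (1997)
2. Blum, E., Oettli, W.: From optimization and variational inequalities to equilibrium problems. Math. Student **63**, 123–145 (1994)
3. Borwein, J.M.: On the existence of Pareto efficient points. Math. Oper. Res. **8**, 64–73 (1983)
4. Brezis, H., Nirenberg, L., Stampacchia, G.: A remark on Ky Fan's minimax principle. Boll. Un. Mat. Ital. **6**, 293–300 (1972)
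5. Browder, F.E.: On continuity of fixed points under deformations of continuous mappings. Summa Brasil. Math. **4**, 183–191 (1960)
6. Browder, F.E.: The fixed point theory of multi-valued mappings in topological vector spaces. Math. Ann. **177**, 283–301 (1968)
7. Chen, G.Y., Yang, X.Q.: The vector complementary problem and its equivalences with the weak minimal element in ordered spaces. J. Math. Anal. Appl. **153**, 136–158 (1990)
8. Engelking, R.: General Topology. Heldermann, Berlin (1989)
9. Fan, K.: Some properties of convex sets related to fixed point theorems. Math. Ann. **266**, 519–537 (1984)
10. Gong, X.H., Yao, J.C.: Connectedness of the set of efficient solutions for generalized systems. J. Optim. Theory Appl. **138**, 189–196 (2008)
11. Hung, B.T.: Generalized vector equilibrium problems with pairs of bifunctions and some applications. arXiv:2504.16497 (2025)
12. Kassay, G., Miholca, M.: Existence results for vector equilibrium problems given by a sum of two functions. J. Glob. Optim. **63**, 195–211 (2015)
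13. Kassay, G., Miholca, M., Vinh, N.T.: Vector quasi-equilibrium problems for the sum of two multivalued mappings. J. Optim. Theory Appl. **169**, 424–442 (2016)
14. Kazmi, K.R.: On vector equilibrium problem. Proc. Indian Acad. Sci. Math. Sci. **110**, 213–223 (2000)
15. Kinoshita, S.: On essential components of the set of fixed points. Osaka Math. J. **4**, 19–22 (1952)
16. Konnov, I.V., Yao, J.C.: On the generalized vector variational inequality problem. J. Math. Anal. Appl. **206**, 42–58 (1997)
17. László, S.: A primal-dual approach of weak vector equilibrium problems. Open Math. **16** (2018), doi:10.1515/math-2018-0028
18. László, S.: On perturbed weak vector equilibrium problems under new semi-continuities. arXiv:1708.06651 (2017)
19. Leray, J., Schauder, J.: Topologie et équations fonctionnelles. Ann. Sci. École Norm. Sup. **51**, 45–78 (1934)
20. Luc, D.T.: Theory of Vector Optimization. Lecture Notes in Economics and Mathematical Systems, vol. 319. Springer, Berlin (1989)
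21. Tanaka, T.: Generalized semicontinuity and existence theorems for cone saddle points. Appl. Math. Optim. **36**, 313–322 (1997)
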